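# Short proofs of the facet and hardness theorems for position based scheduling of 2-chains

Claude

*Autonomous unpublished manuscript*

**Abstract** Unit-time jobs, grouped into precedence chains of length two, are to be sequenced on one machine, and each job pays a weight that depends on the job and on its position. Horváth and Kis showed that this problem is strongly NP-hard and that certain parity inequalities define facets of its polytope. We give short, self-contained proofs of both theorems. For $n$ chains, the facet proof covers every parity inequality on the first $m$ positions whose set $S$ of chains satisfies $2\le |S|<\min\{m,2n-m\}$. This includes the whole range proved by Horváth and Kis. The proof uses only summation by parts and interchanges of neighbouring jobs. The hardness proof needs only the weights 0 and 1.

**Keywords** scheduling · polyhedra · parity inequalities

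## 1 Introduction

A single machine has to process $2n$ unit-time jobs, without preemption or idle time. The jobs form $n$ chains of length two, and the first job of each chain must precede the second. Putting job $u$ in position $j$ costs $w_{u,j}$, and a sequence of least total weight is sought. Horváth and Kis (2018) denote this problem by $1\,|\,2\text{-}chains, p_j=1\,|\sum w_{j,\sigma_j}$ and study the convex hull $Q_n$ of its schedules.

Their main polyhedral theorem says that a family of parity inequalities defines facets of $Q_n$ (their Section 4.4.2 and Theorem 7). The proof derives twelve families of coefficient identities, writes down eight families of multipliers, and verifies the resulting linear combination in four propositions. Their other principal theorem, strong NP-hardness, rests on a reduction with three kinds of gadgets and thirteen rules for placing them.

The aim of this paper is to simplify these proofs without weakening the statements. For the facet theorem, we replace the coefficients $w_{u,j}$ of an equation by the differences $w_{u,j}-w_{u,j+1}$. An interchange of two neighbouring jobs then says that two differences with the same index $j$ are equal. Each $j$ can therefore be treated separately, and no multipliers have to be found. The argument handles even and odd numbers of positions together, and it does not require the dimension of $Q_n$.

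Section 2 discusses earlier work, and Section 3 fixes the notation. We prove hardness in Section 4.1. Section 4.2 contains the only lemma of the paper and illustrates it by computing the dimension of $Q_n$. Section 4.3 treats the parity inequalities and ends with the facet theorem, Theorem 5.

## 2 Literature Review

The closest work is that of Horváth and Kis (2018), to whom the hardness theorem, the dimension formula for $n\ge3$ and the parity inequalities for $Q_n$ are due. They prove the facet property for an even number of positions and state that the odd case is similar. From their proofs we keep the standard indirect method for facets (Nemhauser and Wolsey, 1988), the comparison of pairs of schedules in a face, and the use of a chain with two alternative placements as a switch.

Crama and Spieksma (1996) study jobs of equal length with arbitrary start-time costs, and prove NP-hardness already for length two and 0/1 costs. Arbib et al. (2011) give facets for two chains of arbitrary length. Partial sums of assignment variables, on which our lemma is based, are a standard tool for such time-indexed models. Our reduction borrows a device of Lenstra et al. (1990): an element lying in $d$ triples of a matching instance receives $d-1$ blocking jobs.

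Parity inequalities for 0/1 vectors go back to Jeroslow (1975). The separation rule of Section 4.3.1 is known, see for example Ermel and Walter (2018), and is included for completeness.

## 3 Problem formulation

Let $\mathcal J=\{a_1,b_1,\dots,a_n,b_n\}$. Chain $C_i=\{a_i,b_i\}$ consists of the *first job* $a_i$ and its successor, the *second job* $b_i$. An ordering of a set of jobs is *feasible* if $a_i$ comes before $b_i$ whenever both are present. A *schedule* is a feasible ordering of $\mathcal J$.

We identify a schedule with its incidence vector $x$, where $x_{u,j}=1$ if job $u$ is in position $j$ and $x_{u,j}=0$ otherwise. The polytope $Q_n$ is the convex hull of the schedules. It lies in the affine space $A$ defined by

$$\sum_{j=1}^{2n}x_{u,j}=1,\qquad u\in\mathcal J,\tag{1}$$

$$\sum_{u\in\mathcal J}x_{u,j}=1,\qquad j\in\{1,\dots,2n\},\tag{2}$$

$$x_{a_i,2n}=x_{b_i,1}=0,\qquad i\in\{1,\dots,n\}.\tag{3}$$

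Horváth and Kis write $s_{i,j}$, $e_{i,j}$ and $Q_n^{2C}$ for $x_{a_i,j}$, $x_{b_i,j}$ and $Q_n$. Their equations (7)–(13) define the same space $A$.

For a job $u$ and a set $U$ of jobs, put

$$y_j(u)=\sum_{k=1}^{j}x_{u,k},\qquad y_j(U)=\sum_{u\in U}y_j(u).$$

On $A$ we have $y_j(\mathcal J)=j$.

A set $I\subseteq\mathcal J$ is *initial* if $b_i\in I$ implies $a_i\in I$. A feasible ordering of an initial set, followed by a feasible ordering of its complement, is a schedule. We write $I-u+v$ for $(I\setminus\{u\})\cup\{v\}$.

## 4 Problem $1\,|\,2\text{-}chains, p_j=1\,|\,\gamma$

### 4.1 Optimizing over $Q_n$

We reduce from 3-Dimensional Matching, which is NP-complete (Karp, 1972). An instance consists of disjoint sets $V_1,V_2,V_3$ of size $q$ and triples $\tau_1,\dots,\tau_N\in V_1\times V_2\times V_3$. The question is whether there is a *perfect matching*, that is, a set of triples covering every element exactly once.

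**Theorem 1** *It is NP-complete to decide whether there is a schedule of weight zero, even if all weights are 0 or 1. Hence minimizing a linear function over $Q_n$ is strongly NP-hard, and so is maximizing one.*

*Proof* Membership in NP is clear. Let $\deg(v)$ be the number of triples containing the element $v$. We may assume that all degrees are positive, so $N\ge q$. Take $n=3N$ chains. A job has weight 0 in the positions *allowed* for it, and weight 1 elsewhere.

- For $i\le N$, allow $a_i$ in positions $4i-3$ and $4i-1$, and allow $b_i$ in positions $4i-2$ and $4i$. Label positions $4i-3$, $4i-2$ and $4i$ with the elements of $\tau_i$ in $V_1$, $V_2$ and $V_3$, respectively.
- Among the first jobs of the other $2N$ chains, select one *token* for each $v\in V_1\cup V_2$, and $\deg(v)-1$ tokens for each $v\in V_3$. This takes $N+q\le 2N$ jobs. A token of $v$ is allowed in the positions labelled $v$.
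- All remaining jobs are allowed everywhere.

Suppose that $M$ is a perfect matching. For $i\le N$, put $C_i$ in positions $(4i-1,4i)$ if $\tau_i\in M$, and in $(4i-3,4i-2)$ otherwise. Each element now labels exactly as many vacant positions as it has tokens, and we put its tokens there. Fill the other vacancies among the first $4N$ positions with the remaining first jobs, and the last $2N$ positions with the remaining second jobs. This is a schedule of weight zero.

Conversely, take a schedule of weight zero, and let $M$ consist of the triples $\tau_i$ for which $b_i$ is in position $4i$. For $v\in V_3$, tokens occupy all but one of the positions labelled $v$. So $v$ lies in at most one triple of $M$, and $|M|\le q$. If $\tau_i\notin M$, then $b_i$ is in position $4i-2$, which forces $a_i$ into position $4i-3$. The tokens of $V_1\cup V_2$ can thus use only positions belonging to triples of $M$, so $M$ covers $V_1\cup V_2$. Therefore $|M|=q$, and $M$ is a perfect matching.

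The claim for maximization follows by negating the weights. □

### 4.2 Dimension of $Q_n$

Let $n\ge2$. For a real vector $w=(w_{u,j})$ and $1\le j\le 2n-1$, define

$$d_j(u)=w_{u,j}-w_{u,j+1},\qquad D_j(x)=\sum_{u\in\mathcal J}d_j(u)\,y_j(u).$$

For $2\le j\le 2n-2$, we call $d_j$ *flat* if it takes the same value on all jobs. We call $d_1$ flat if it is constant on the first jobs, and $d_{2n-1}$ flat if it is constant on the second jobs.

**Lemma 1** *The following statements hold for every $w$.*

i) *If two schedules of equal weight differ only by interchanging jobs $u$ and $v$ in positions $j$ and $j+1$, then $d_j(u)=d_j(v)$.*

ii) *The function $w\cdot x-\sum_{j=1}^{2n-1}D_j(x)$ is constant on $A$.*

iii) *If $d_j$ is flat, then $D_j$ is constant on $A$.*

*Proof* In i), the difference of the two weights is $\pm(d_j(u)-d_j(v))$.

For ii), substitute $w_{u,k}=w_{u,2n}+\sum_{j=k}^{2n-1}d_j(u)$ into $w\cdot x$. By (1), the result is $\sum_u w_{u,2n}+\sum_j D_j(x)$.

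Statement iii) follows from $y_j(\mathcal J)=j$, together with $y_1(b_i)=0$ when $j=1$ and $y_{2n-1}(a_i)=1$ when $j=2n-1$. □

The next theorem shows the lemma at work. It is not used later.

**Theorem 2** *If $n\ge3$, then the affine hull of $Q_n$ is $A$, and $\dim Q_n=4n^2-6n+1$.*

*Proof* Let $w\cdot x$ be constant on $Q_n$. Any two first jobs can open a schedule in either order, and any two second jobs can close one in either order. So $d_1$ and $d_{2n-1}$ are flat by Lemma 1 i).

Let $2\le j\le 2n-2$ and $i\ne h$. Order $\mathcal J\setminus\{a_i,b_h\}$ feasibly, with $a_h$ first and $b_i$ last. Inserting $a_i,b_h$ in either order after the first $j-1$ jobs gives a schedule, so $d_j(a_i)=d_j(b_h)$. As $n\ge3$, these equalities make $d_j$ flat.

Conversely, if all $d_j$ are flat, then $w\cdot x$ is constant on the whole of $A$, by Lemma 1. Hence $A$ is the affine hull of $Q_n$, and its dimension is the number of independent linear conditions that flatness imposes on $w$. The values $d_j(u)$ are independent linear forms in $w$, so this number is $2(n-1)+(2n-3)(2n-1)=4n^2-6n+1$. □

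*Remark 1* The polytope $Q_1$ is a point. For $n=2$, the interchanges above give four independent conditions, so $\dim Q_2\ge4$. There are six schedules, and the vectors of $a_1a_2b_1b_2$ and $a_2a_1b_2b_1$ have the same sum as those of $a_1a_2b_2b_1$ and $a_2a_1b_1b_2$. Thus $\dim Q_2=4$. The value 5 given in the 2018 manuscript is the linear rank of the six points.

### 4.3 Parity inequalities

Let $z_{i,m}=y_m(a_i)-y_m(b_i)$. In a schedule, $z_{i,m}=1$ if exactly one job of $C_i$ is among the first $m$ jobs, and $z_{i,m}=0$ otherwise. In the former case $C_i$ is *active at $m$*.

Let $1\le m\le 2n-1$ and $S\subseteq\{1,\dots,n\}$. Put $t=|S|$, and suppose that $m-t$ is odd. The *parity inequality* of $(S,m)$ is

$$g(x):=\sum_{i\in S}z_{i,m}-\sum_{i\notin S}z_{i,m}\le t-1.\tag{4}$$

For even and odd $m$, these are inequalities (18) and (19) of Horváth and Kis, respectively.

**Theorem 3** *Inequality (4) is valid for $Q_n$.*

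*Proof* For a schedule, $g(x)$ is an integer not exceeding $t$. It has the parity of the number of active chains, which is the parity of $m$. So $g(x)\ne t$. □

#### 4.3.1 Separation

**Theorem 4** *Inequalities (4) can be separated with $O(n^2)$ arithmetic operations and comparisons.*

*Proof* Compute all $z_{i,m}$ by running sums. Inequality (4) can be written as

$$\sum_{i\in S}(1-z_{i,m})+\sum_{i\notin S}z_{i,m}\ge1.$$

For fixed $m$, the set $\{i: z_{i,m}>1/2\}$ minimizes the left-hand side over all $S$. Changing the membership of an index $i$ adds $|1-2z_{i,m}|$. If this set has the wrong parity, one cheapest change therefore gives a minimizer of the right parity. This takes $O(n)$ operations for each $m$. □

#### 4.3.2 Facets

**Theorem 5** *Let $m-t$ be odd and $2\le t<\min\{m,2n-m\}$. Then $F=\{x\in Q_n: g(x)=t-1\}$ is a facet of $Q_n$, and its affine hull is $H=\{x\in A: g(x)=t-1\}$.*

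Horváth and Kis assume that $m=2k$, that $t$ is odd with $3\le t<n$, and that $t<2k$ and $t<2(n-k)$. This is the case of even $m$ in Theorem 5. The assertion about the affine hull is then their Theorem 7.

*Plan of the proof* Split the jobs into

$$T=\{a_i:i\in S\}\cup\{b_r:r\notin S\}\qquad\text{and}\qquad \bar T=\mathcal J\setminus T,$$

so that $g=y_m(T)-y_m(\bar T)$. For an equation valid on $F$, we show that $d_m$ is constant on $T$ and on $\bar T$, and that every other $d_j$ is flat. Lemma 1 then leaves only a multiple of $g$.

*Proof (Theorem 5)* The value of $g$ at a schedule depends only on the set of its first $m$ jobs. Call an initial set of size $m$ *tight* if this value is $t-1$.

The hypotheses give $t<n$, and they make $p=(m-t-1)/2$ an integer with $0\le p\le n-t-1$. For each $r\notin S$, let $I_r$ consist of the first jobs of the chains indexed by $S\cup\{r\}$, together with both jobs of $p$ other chains. For all $i\in S$ and $r\notin S$, the sets

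$$I_r,\qquad I_r-a_i+b_r,\qquad I_r-a_r+b_i\tag{5}$$

are tight. Indeed, they are initial and have size $m$, and their active chains are indexed by $S\cup\{r\}$, $S\setminus\{i\}$ and $S\setminus\{i\}$, respectively. In particular, $F\ne\emptyset$. Also $F\ne Q_n$, because for distinct $i,h\in S$ the initial set $I_r-a_i+b_h$ gives $g=t-3$.

Now let $w\cdot x$ be constant on $F$.

*Case $j=m$.* Suppose that $I$ and $I-u+v$ are both tight, where $u\in I$ and $v\notin I$. Order $I\setminus\{u\}$ feasibly, continue with $u,v$ in either order, and finish with a feasible ordering of the other jobs. Both results are schedules in $F$, so $d_m(u)=d_m(v)$ by Lemma 1 i). Applied to (5), this gives

$$d_m(a_i)=d_m(b_r)\quad\text{and}\quad d_m(a_r)=d_m(b_i)\qquad\text{for all } i\in S,\ r\notin S.$$

Hence $d_m$ takes a single value $\alpha$ on $T$ and a single value $\beta$ on $\bar T$.

*Case $j<m$.* Let $i\in S$ and $u\notin C_i$, where $u$ is a first job if $j=1$. Since $2\le t<n$, we can choose $h\in S\setminus\{i\}$ and $r\notin S$ with $u\in C_h\cup C_r$. Take the tight set

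$$I=\begin{cases}I_r&\text{if } u\in\{a_h,a_r\},\\ I_r-a_h+b_r&\text{if } u=b_r,\\ I_r-a_r+b_h&\text{if } u=b_h.\end{cases}$$

It contains $a_i$ and $u$, but no successor of either. Order the other $m-2$ jobs of $I$ feasibly, starting with the predecessor of $u$ if $u$ has one. Insert $a_i,u$ in either order after the first $j-1$ jobs, and append a feasible ordering of $\mathcal J\setminus I$. Both results are schedules in $F$, so $d_j(u)=d_j(a_i)$.

For $j=1$, this already says that $d_j$ is flat. For $j\ge2$, only the job $b_i$ is left. The same equality with $h\in S\setminus\{i\}$ in place of $i$ gives $d_j(b_i)=d_j(a_h)=d_j(a_i)$. So $d_j$ is flat.

*Case $j>m$.* Reverse each schedule and exchange the names of the two jobs in every chain. This is a bijection on schedules, under which the chains active at $m$ become the chains active at $2n-m$. It therefore maps $F$ onto the face of $(S,2n-m)$, a pair that also satisfies the hypotheses.

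Let $u^*$ be the other job in the chain of $u$. The weights $w^*_{u,k}=w_{u^*,\,2n+1-k}$ give a function that is constant on the new face, and their differences satisfy $d^*_{2n-j}(u^*)=-d_j(u)$. As $2n-j<2n-m$, the previous case shows that $d^*_{2n-j}$ is flat. Hence $d_j$ is flat.

By the three cases and Lemma 1 ii) and iii), there is a constant $c$ such that, for all $x\in A$,

$$w\cdot x=c+\alpha\,y_m(T)+\beta\,y_m(\bar T)=c+\frac{\alpha+\beta}{2}\,m+\frac{\alpha-\beta}{2}\,g(x).$$

So every linear function that is constant on $F$ is constant on $H$. Since $\emptyset\ne F\subseteq H$, the affine hull of $F$ is $H$. Finally, $Q_n\subseteq A$ has a point outside $H$. Thus $H$ is a hyperplane of $A$, and

$$\dim A-1=\dim F<\dim Q_n\le\dim A.$$

Therefore $F$ is a facet of $Q_n$. □

## 5 Conclusions and final remarks

The facet theorem of Horváth and Kis, together with its counterpart for odd $m$, follows from Lemma 1 and interchanges of neighbouring jobs in schedules built from the sets (5). Strong NP-hardness follows from one four-position gadget with 0/1 weights. We make no claim about which parity inequalities outside the range of Theorem 5 define facets.

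Horváth and Kis also extend validity and separation to chains of length one or two. The proofs of Theorems 3 and 4 apply to that case unchanged if we put $z_{i,m}=y_m(u)$ for a chain $C_i$ consisting of a single job $u$.

## References

C. Arbib, M. Labbé, and M. Servilio. Scheduling two chains of unit jobs on one machine: a polyhedral study. *Networks*, 58(2):103–113, 2011.

Y. Crama and F. C. R. Spieksma. Scheduling jobs of equal length: complexity, facets and computational results. *Mathematical Programming*, 72:207–227, 1996.

D. Ermel and M. Walter. Parity polytopes and binarization. arXiv:1803.10561, 2018.

M. Horváth and T. Kis. Polyhedral results for position based scheduling of chains on a single machine. Manuscript, real.mtak.hu/82482, 2018. A later version appeared in *Annals of Operations Research*. All numbering and comparisons in this paper refer to the manuscript.

R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, 11:119–124, 1975.

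R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, New York, 1972.

J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

G. L. Nemhauser and L. A. Wolsey. *Integer and Combinatorial Optimization*. Wiley, New York, 1988.
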